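# The Label Cost of Running Any Active Learner on Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for active learning from observational data are built around the log: they reweight it, control the variance of the weights, and are analyzed from scratch. This work asks whether the log can be used without opening the learner. Given any stream-based active learner designed without a log, how many labels must be bought to reproduce its behavior exactly?

Let $L(x)$ be the sum of the learner's query probabilities at $x$, and $\Lambda(x)$ the sum of the logging propensities. We give a wrapper that leaves the distribution of the learner's entire run unchanged and buys $\mathbb E(L(X)-\Lambda(X))_++O(\sqrt B)$ labels in expectation, where $B$ is what the learner would buy alone. Both terms are necessary for a black-box method. A second wrapper attains the same bound when the log was collected adaptively, for example by another active learner. It follows that, for every learning problem, the label complexity with a log is determined by learners that have none.

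## 1 Introduction

A learner that is about to buy labels often has some already. A hospital, for instance, knows the outcomes of the patients whom its past policy selected for treatment. These labels are free, but they are not a sample from the population. Yan, Chaudhuri and Javidi [1, 2] showed how a disagreement-based active learner can profit from such a log. The algorithm of [2] combines multiple importance sampling, a second-moment regularizer, weight clipping, and a rule that skips queries on well-logged instances.

These components and their analysis belong to one learner. Other learners go beyond disagreement [3], handle general losses [4], or learn noisy halfspaces in polynomial time [5]. Their guarantees assume an i.i.d. stream. We therefore ask for a *wrapper*: a procedure that mixes logged examples into the stream so that the learner sees exactly the distribution it expects, while as few labels as possible are bought.

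The obvious methods fall short. Rejection sampling thins the whole log to its smallest propensity, which may be zero. Looking up each query in the log fails when instances never repeat. Handing over any logged example that the learner would have queried is biased, both because propensities vary and because earlier substitutions have depleted some regions. Moreover, the wrapper knows neither the data distribution nor the learner's future queries.

We show that the cost is the *shortfall*: the amount by which the learner's total query probability at an instance exceeds the total propensity there, averaged over instances. Our first wrapper attains it, up to a square-root term, in the model of [2] and with no additional unlabeled data. We prove lower bounds that match both terms.

We then allow the logging policy to change with the data. It may even be deterministic in every round, so that per-round importance weights are unavailable. The cost is still the shortfall. Finally, we show that every algorithm that uses a log corresponds to a log-free learner whose shortfall equals its number of queries. Wrapping is therefore essentially without loss of generality.

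## 2 Related Work

The closest work is [1, 2], whose setting we adopt. Their query rule compares the log's supply at an instance with the elapsed length of the stream. Ours compares it with the learner's own demand at that instance. Later work has sharpened weighted estimators for logged data [6], chosen an additional logging policy to minimize their variance [7], and settled the first-order query complexity of agnostic active learning without a log [8]. Each of these results concerns particular algorithms.

Black-box reuse of data is known in special cases. Rejection sampling corrects selection bias for passive learners [9]. The queue method [10] and Artificial Replay [11] answer a bandit algorithm from stored samples of the requested arm, which requires finitely many arms or a discretization. Coordinated survey sampling [12] maximizes the overlap of non-adaptive samples from a known finite population. Sabato and Hess [13] emulate pool-based learners on a stream, without a log. Van Tulder and Loog [14] argue that labels chosen by one active learner are not reusable by others in general. We determine how many new labels repair this.

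Our main tool, a surface that rises through a random set of points, is the method of soft local times of Popov and Teixeira [15]. Related ideas appear in channel simulation [16] and in the rescaling of marked point processes [17]. Algorithm 2 applies this method to a log. Algorithm 1 has no Poisson process available, and its deadline rule is, to our knowledge, new.

## 3 Problem Setup

Let $D$ be an unknown distribution on $\mathcal X\times\{-1,+1\}$ with marginal $D_X$. The log consists of $m$ i.i.d. examples $(X_i',Y_i')$ and independently drawn bits $Z_i\sim\mathrm{Ber}(Q_0(X_i'))$, where the policy $Q_0$ is known. All instances and bits are visible, and $Y'_i$ is visible when $Z_i=1$. There is also an i.i.d. stream from $D$. The label of a stream example can be bought only when the example arrives.

A *learner* with horizon $n$ has a private random seed and no log. In round $t$ it announces a *request* $p_t:\mathcal X\to[0,1]$, determined by its seed and its past observations. When it runs alone, $(X_t,Y_t)\sim D$ and $R_t\sim\mathrm{Ber}(p_t(X_t))$ are then drawn. The learner observes $(X_t,R_t)$, and also $Y_t$ if $R_t=1$. Its seed and observations form its *transcript*, which determines its output. Every algorithm that decides on each query as the instance arrives has this form.

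A *wrapper* has the log and the stream. It can evaluate the requests announced so far, and it supplies the learner's observations. It is *exact* if, for every learner and every $D$, the transcript has the same law as when the learner runs alone. An exact wrapper preserves every statistical guarantee of the learner, with the same constants.

For lower bounds we allow more power. An *emulator* is designed for one learner and one marginal $D_X$. It sees the log and may buy a fresh label at any point. It must halt and output a transcript that has the right law for every $D$ with that marginal. An exact wrapper, run together with the learner, is an emulator.

**Notation.** We write $\int f$ for $\int f\,\mathrm dD_X$. The learner's *demand* is the random function $L=\sum_{t\le n}p_t$. The log's *supply* is $\Lambda=mQ_0$. The expected number of queries and the *shortfall* are
$$B=\mathbb E\int L,\qquad S=\mathbb E\int (L-\Lambda)_+ .$$
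Proofs are in the Appendix. The upper bounds do not use that labels are binary.

## 4 Observational Data from a Fixed Policy

As in [2], this section concerns a log that is longer than the stream. We assume $m\ge 2n$. Section 5 needs no such assumption.

#### Key Technique 1: Heights and Fronts

Give each logged example a random height in $[0,m]$, below $\Lambda(X_i')$ if it is labeled and above otherwise. The log becomes a uniform sample from a box with one column for each instance. A *lower front* rises in column $x$ at speed $p_t(x)$ and stops at $\Lambda(x)$. An *upper front* descends at speed $1-p_t(x)$. The first example touched is a candidate for round $t$, as a queried example if the lower front touched it and as an unqueried one otherwise. The untouched examples remain uniform on the unswept region, so depletion causes no bias.

#### Key Technique 2: Deadlines

The candidate is still biased, because columns whose labels have run out cannot produce a queried example. We cannot compute this bias, since $D$ is unknown. Instead, the current stream example sets a *deadline*, the time at which its own column would run out. We substitute the candidate only if it is touched before the deadline. The probability of a substitution is then symmetric in the two examples, so the substitution does not change the law of what the learner receives.

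### 4.1 Algorithm

**Algorithm 1.** *Input: the log, $Q_0$, and a learner with horizon $n\le m/2$.*

1. For each $i$, draw the height $U_i$ uniformly from $[0,\Lambda(X_i')]$ if $Z_i=1$, and from $(\Lambda(X_i'),m]$ otherwise.
2. Place the lower front $G$ at $0$ and the upper front at $m$. Set $c=0$ and $\kappa=\sqrt m/12$.
3. For $t=1,\dots,n$:
   - Receive $p_t$, read $X_t$ from the stream, and draw $R_t\sim\mathrm{Ber}(p_t(X_t))$.
   - Let $\kappa_t=\min\{\kappa,\,3m/4-c\}$. Define the deadlines
   $$T_t(x,0)=\kappa_t,\qquad T_t(x,1)=\min\Big\{\kappa_t,\ \frac{\Lambda(x)-G(x)}{p_t(x)}\Big\},$$
   reading the fraction as $\infty$ if $p_t(x)=0$.
   - Move the fronts until one touches a new logged example or time $T_t(X_t,R_t)$ has passed. Add the elapsed time $\xi_t$ to $c$.
   - If an example was touched, pass it to the learner, with bit $1$ and its label for the lower front, or with bit $0$ for the upper front. Otherwise pass $(X_t,R_t)$, buying $Y_t$ if $R_t=1$.

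The limits $\kappa_t$ keep the fronts apart. After round $t$ we have $G=\min\{\Lambda,\sum_{i\le t}\xi_ip_i\}$, so the whole run needs only $O(mn)$ evaluations of requests.

### 4.2 Analysis

**Theorem 1.** *Algorithm 1 is exact and reads exactly $n$ stream examples. It buys a label only in rounds in which the learner receives one. There is an absolute constant $c_0$ such that, for every learner, $D$ and $Q_0$, the expected number of labels bought is at most*
$$S+c_0\sqrt B .$$

The next theorem shows that both terms are needed.

**Theorem 2.**

(a) *For every learner, $D$ and $Q_0$, there is a learner whose requests have the same joint law under $D$, and on which every exact wrapper buys at least $S$ labels in expectation.*

(b) *If the random set $\{x:L(x)>\Lambda(x)\}$ takes at most $K$ values, then every emulator of the given learner buys at least $S-4\sqrt{B\ln K}$ labels in expectation.*

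(c) *For every $n$ there is an instance with $m=2n$, $B=n$ and $S=0$ on which every emulator buys at least $\sqrt B/4$ labels in expectation.*

Part (a) says that no black-box guarantee in terms of the requests can have a smaller leading term. Part (b) says that knowing the learner's code and $D_X$ helps little, unless the region of shortfall is very unpredictable. Example 8 in Appendix C shows that some such condition is needed in (b).

## 5 Adaptively Collected Observational Data

Now let the log be produced by an arbitrary learner with horizon $m$, called the *logger*. Its requests $Q_1,\dots,Q_m$ are recorded, and the supply $\Lambda=\sum_iQ_i$ is random. We also allow several learners to run one after another, each reusing all labels collected before it. The learners are fixed independently of the data and do not see one another's results.

#### Key Technique 3: Embedding the Log after the Fact

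The argument for Algorithm 1 breaks here, because the supply in one column can reveal logged examples in another. Instead, we give each past round of the logger an independent exponential duration. The log then has the law of the explored part of a Poisson process. The stream can generate the unexplored part on demand. Each learner sweeps the same process from the bottom, and its run does not depend on where the explored part ends.

### 5.1 Algorithm

Columns are now indexed by pairs $(x,r)$ with $r\in\{0,1\}$. A request $p$ defines the speeds $v_p(x,1)=p(x)$ and $v_p(x,0)=1-p(x)$.

**Algorithm 2.** *Input: the log, $Q_1,\dots,Q_m$, and learners $1,\dots,k$.*

1. Draw i.i.d. $\xi_1,\dots,\xi_m\sim\mathrm{Exp}(1)$. Store logged example $i$ in column $(X_i',Z_i)$ at height $\sum_{i'\le i}\xi_{i'}v_{Q_{i'}}(X_i',Z_i)$. Set the *ceiling* $C=\sum_{i\le m}\xi_iv_{Q_i}$.
2. For each learner in turn, set $G=0$ and serve each request $p_t$ as follows.
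   - Raise $G$ at speed $v_{p_t}$.
   - Meanwhile, at each ring of a rate-one Poisson clock, read a stream instance $X$ and draw $R\sim\mathrm{Ber}(p_t(X))$. If $G(X,R)\le C(X,R)$, discard it. Otherwise store it in column $(X,R)$ at height $G(X,R)$, buying its label if $R=1$.
   - End the round as soon as $G$ touches a stored example, old or new, that this learner has not received. Pass it with the bit of its column, and with its label if that bit is $1$.
3. After each learner finishes, set $C\leftarrow\max\{C,G\}$.

### 5.2 Analysis

**Theorem 3.** *Let learner $j$ have horizon $n_j$ and demand $L_j$. Under Algorithm 2, its transcript has the same law as when it runs alone, and $n_j$ stream examples are read for it in expectation. For every $\theta\in(0,1/2]$, the expected total number of labels bought is at most*
$$\mathbb E\int\Big((1+\theta)\max_{j}L_j-(1-\theta)\Lambda\Big)_++\frac{\ln(2k+2)}{\theta}.$$
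*For a single learner, the expected number of labels bought is at most $S+4\sqrt B$.*

The expectations here, including the one in $S$, are over the joint run of the logger and the learners. Unlike in Theorem 1, the number of stream examples read is random. It is at most $n_j+O(\sqrt{n_j\ln(2/\delta)}+\ln(2/\delta))$ with probability $1-\delta$.

An algorithm designed for the log might seem able to beat every wrapped learner, for instance by using surplus labels to reduce variance. The next result rules this out. Fix a family of distributions and any requirement on the law of the output under each of them, such as excess error at most $\epsilon$ with probability $1-\delta$. Define:

- $N^\star(m,Q_0)$, the infimum of the worst-case expected number of queries over algorithms that meet the requirement using a log of size $m$ from $Q_0$ and a stream of any finite length;
- $S^\star(\lambda)$, the infimum of the worst-case value of $\mathbb E\int(L-\lambda)_+$ over learners that meet it with no log.

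**Corollary 4.** *We have $S^\star(mQ_0)\le N^\star(m,Q_0)$. Conversely, let $\theta\in(0,1/2]$. Given any log, adaptive or not, whose supply always satisfies $\Lambda\ge\frac{1+\theta}{1-\theta}mQ_0$, a wrapped learner meets the requirement and buys at most $(1+\theta)S^\star(mQ_0)+2/\theta$ labels in expectation.*

Thus $S^\star$ is the label complexity with a log, up to an additive $2/\theta$ and factors of $1+O(\theta)$ in the numbers of logged examples and of labels.

### 5.3 Discussion

We compare these bounds with earlier methods and list some consequences.

- **The query rule of [2].** Since $p_t\le1$,
$$(L-\Lambda)_+\le\sum_tp_t\,\mathbf 1\{\Lambda<t\}.\tag{1}$$
In an epoch ending at round $n_k$, the rule of [2] permits a query whenever $\Lambda(x)<2n_k$. On the same requests it therefore permits at least $S$ queries in expectation. For nested query regions, as in [2], the difference is a constant factor in the threshold. In general it is unbounded. Suppose a learner spends $\ell$ rounds on each of $J$ cells of mass $1/J$, in any adaptive order, and $\Lambda\equiv\ell$. Then $S=0$ and we buy $O(\sqrt\ell)$ labels, while that rule permits at least $(1-1/J)\ell$.

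- **Adaptive logs.** Take $\theta=1/3$ in the proof of Corollary 4. Any algorithm for fixed-policy logs, including that of [2], keeps its output distribution on any adaptive log with $\Lambda\ge2mQ_0$. Its expected number of queries rises from $N$ to at most $\frac43N+6$. Likewise, if $\Lambda\ge2n$ always holds, six labels in expectation suffice to extract an exact i.i.d. labeled sample of size $n$. This is so even if every $Q_i$ takes only the values $0$ and $1$.

- **Efficient learners.** Suppose phase $k$ of a learner ends by round $n_k$ and makes $b_k$ queries in expectation. By (1),
$$S\le\sum_k\min\{b_k,\ n_k\Pr(mQ_0(X)<n_k)\}.$$
This applies to margin-based halfspace learners such as [5], once each phase is cut off at its high-probability length. They stay polynomial-time and keep their noise tolerance under every logging policy, although the labeled part of the log need not be log-concave.

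- **A bound from $n$ and $B$ alone.** Let $F^{-1}$ be the quantile function of $Q_0(X)$. Convexity gives $(L-\Lambda)_+\le\frac Ln(n-\Lambda)_+$. Since $\mathbb EL/n$ lies in $[0,1]$ and integrates to $B/n$,
$$S\le\int_0^{B/n}\big(n-mF^{-1}(u)\big)_+\,\mathrm du .$$
Only the worst-logged $B/n$ fraction of the population enters.

- **Sample reuse.** With an empty log, $k$ active learners together cost about $\mathbb E\int\max_jL_j$ labels instead of $\sum_j\mathbb E\int L_j$, and each keeps its own guarantee.

## 6 Conclusion

Any stream-based active learner can use a log with known propensities without any change in the distribution of its run. The cost is the shortfall of supply below demand, up to an unavoidable square-root term, whether or not the log was collected adaptively. Our results do not cover learners that inspect a whole pool before querying, or learners chosen after looking at the log. We also leave open whether adaptive logs can be handled with a stream of exactly $n$ examples.

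## Appendix A: Preliminaries

We use two standard facts. The first follows from Jensen's inequality. The second is the strong Markov property that underlies [15].

**Fact 5.** *If $\theta>0$ and $\mathbb Ee^{\theta W_j}\le1$ for $j=1,\dots,K$, then $\mathbb E\max_jW_j\le(\ln K)/\theta$.*

**Fact 6.** *Let $\Pi$ be a Poisson process with intensity $\rho$. Let $\tau$ be a measurable map from the underlying space to $(0,\infty]$ such that $\rho(\tau\le u)$ is finite and continuous for $u\in[0,\infty)$. Reveal the points in order of $\tau$ up to a finite stopping time $\sigma$. Given what has been revealed, the restriction of $\Pi$ to $\{\tau>\sigma\}$ is Poisson with intensity $\rho$ restricted to that set.*

## Appendix B: Proof of Theorem 1

### B.1 Exactness

The triples $(X_i',Y_i',U_i)$ are i.i.d. with law $D\otimes\mathrm{Unif}[0,m]$. Any example touched by the lower front has $U_i\le\Lambda(X_i')$, so its label is visible. Call the measure $D\otimes\mathrm{Leb}$ *area*, so that the box has area $m$. In each column the two speeds sum to at most $1$, and $c\le3m/4$. Hence the fronts never meet, and the unswept area is at least $m/4$. At most $n\le m/2$ examples are ever touched.

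Let $\mathcal F_{t-1}$ be generated by the learner's seed, the first $t-1$ stream examples with their bits, and the examples touched in those rounds with their indices and heights. It determines $p_t$ and the fronts. This history constrains the untouched examples only to lie outside the swept region. Given $\mathcal F_{t-1}$, they are therefore i.i.d. and uniform, with respect to area, on the unswept region.

Condition on $\mathcal F_{t-1}$, and suppose $j$ examples have been touched and area $a$ has been swept. Let $\mu$ be the law of $z=(X_t,Y_t,R_t)$, and write $T(z)$ for the deadline of a triple. Define
$$s(u)=\mu(T>u),\qquad A(u)=\int_0^us(w)\,\mathrm dw,\qquad \iota_t(u)=\frac{m-j}{m-a-A(u)}\in[\tfrac12,4].$$
Thus $\iota_t(u)$ is the density of untouched examples at time $u$ of the round, before a touch.

Imagine moving the fronts for the full time $\kappa_t$. Let $\sigma$ be the time of the first touch, with $\sigma=\infty$ if there is none. Let $z'$ be the touched example together with the bit of the front that touched it. The pair $(\sigma,z')$ is independent of $z$. The area element swept at time $u$ is $\mathbf 1\{T(z')>u\}\,\mu(\mathrm dz')\,\mathrm du$. Therefore
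$$\Phi(u):=\Pr(\sigma>u)=\exp\Big(-\int_0^u\iota_t(w)s(w)\,\mathrm dw\Big)\le e^{-A(u)/2},\tag{2}$$
and $(\sigma,z')$ has density $\iota_t(u)\Phi(u)\mathbf 1\{T(z')>u\}$ with respect to $\mathrm du\,\mu(\mathrm dz')$.

The algorithm passes $z'$ instead of $z$ when $\sigma<T(z)$. On this event, the density of $(z,z')$ with respect to $\mu\otimes\mu$ is
$$\int_0^{\min\{T(z),T(z')\}}\iota_t(u)\Phi(u)\,\mathrm du ,$$
which is symmetric. So $z$ and $z'$ have the same law on this event, and the triple passed has law $\mu$. Since $\mathcal F_{t-1}$ contains everything the learner has seen, exactness follows by induction on $t$. ∎

### B.2 Three Deviation Bounds

Let $b_t=\int p_t$, $L_t=\sum_{i\le t}p_i$ and $\bar L=\int L$. By exactness, $L$ has the same law as when the learner runs alone. In particular $\mathbb E\bar L=B$, and $\mathbb E\bar L^2\le nB$ because $\bar L\le n$. In every round and for all $u\ge0$,
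$$\mu(R_t=1,\ T>u)\le2b_t\,s(u).\tag{3}$$
Indeed, the left side vanishes for $u\ge\kappa_t$. For $u<\kappa_t$ it is at most $\min\{b_t,s(u)\}$, and $\max\{b_t,s(u)\}\ge1/2$ because $s(u)\ge1-b_t$.

**The density stays near one.** View the number of untouched examples divided by the unswept area $a'$ as a process $\iota$ in the total time $c$. It starts at $1$ and is bounded. Between touches it grows at rate $\iota s/a'$. Touches occur at rate $\iota s$, and each lowers it by $1/a'$. So $\iota$ is a martingale of finite variation with at most $n$ jumps, each of size at most $4/m$. Let $\iota_*\le1$ be its infimum over the run. Doob's inequality gives
$$\mathbb E(1-\iota_*)^2\le64n/m^2\le16/n.\tag{4}$$

**The lower front does not outrun the demand.** Let $\zeta_t(w)=\int_0^{\min\{\xi_t,w\}}\iota_t(u)\,\mathrm du$. Given $\mathcal F_{t-1}$, we have $\Pr(\xi_t>u)=s(u)\Phi(u)$. So by (2),
$$\mathbb E[\zeta_t(w)\mid\mathcal F_{t-1}]=1-\Phi(w)\le1.\tag{5}$$
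Put $\Delta_t(x)=p_t(x)\,\zeta_t(T_t(x,1))$ and define the martingale
$$M_t(x)=\sum_{i\le t}\big(\Delta_i(x)-\mathbb E[\Delta_i(x)\mid\mathcal F_{i-1}]\big),\qquad M^*(x)=\max_t|M_t(x)|.$$
In round $t$ the lower front rises by $p_t(x)\min\{\xi_t,T_t(x,1)\}$. Writing $G_t$ for its position after round $t$, (5) gives
$$\iota_*G_t\le\sum_{i\le t}\Delta_i\le L_t+M^*.\tag{6}$$
Using $p_t^2\le p_t$ and $\iota_t\le4$, and then (2), (3) and $u\,s(u)\le A(u)$,
$$\int\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}]\le16\int_0^\infty2u\,\mu(R_t=1,T>u)\,s(u)\Phi(u)\,\mathrm du\le64b_t\int_0^\infty A(u)e^{-A(u)/2}s(u)\,\mathrm du\le256\,b_t .$$
Summing over $t$ and applying the inequalities of Doob and Cauchy–Schwarz,
$$\mathbb E\int M^*\le32\sqrt B.\tag{7}$$

**Time rarely runs out.** Call round $t$ *late* if $\kappa_t<\kappa$, and let $\mathcal E$ be the event that some round is late. On $\mathcal E$ the total time exceeds $3m/4-\kappa\ge2m/3$. So either $\iota_*<0.9$ or $\sum_t\zeta_t(\kappa_t)\ge0.6m$.

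The first case has probability $O(1/n)$ by (4). In the second, the terms lie in $[0,4\kappa]$ and their conditional means sum to at most $m/2$ by (5). The Chernoff bound for adapted sequences gives probability at most $e^{-\sqrt m/50}$. Hence
$$\Pr(\mathcal E)=O(1/n).\tag{8}$$

### B.3 The Number of Labels Bought

Assume $B>0$ and let $h=\sqrt B/12$, so that $h<\kappa$. A label is bought only if $R_t=1$ and $\sigma\ge T(z)$. Every purchase falls into at least one of three cases.

*Case 1: the round is late.* By (8), the expected number of such purchases is at most
$$\mathbb E[\bar L\,\mathbf 1_{\mathcal E}]\le\sqrt{nB\Pr(\mathcal E)}=O(\sqrt B).$$

*Case 2: $T(z)>h$.* By (2) and (3), the conditional probability of such a purchase in round $t$ is at most
$$2b_t\,s(h)\,e^{-hs(h)/2}\le\frac{4b_t}{eh}.$$
The expected total is $O(\sqrt B)$.

*Case 3: the round is not late and $T(z)\le h$.* Then $G_{t-1}(X_t)\ge\Lambda(X_t)-h$. So the expected number of such purchases is at most $\mathbb E\int\sum_tp_t\mathbf 1\{G_{t-1}\ge\Lambda-h\}$. By (6), the event in the indicator implies $L_{t-1}\ge\iota_*\Lambda-h-M^*$. For every real $y$ we have $\sum_tp_t\mathbf 1\{L_{t-1}\ge y\}\le(L-y)_+$. Therefore, pointwise,
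$$\sum_tp_t\mathbf 1\{G_{t-1}\ge\Lambda-h\}\le(L-\iota_*\Lambda)_++h+M^*\le(L-\Lambda)_++(1-\iota_*)L+h+M^* .$$
By (4) and Cauchy–Schwarz, $\mathbb E[(1-\iota_*)\bar L]\le4\sqrt B$. Together with (7), this case contributes at most $S+O(\sqrt B)$.

Adding the three cases proves the theorem. ∎

## Appendix C: Proof of Theorem 2 and an Example

We first show that an emulator cannot invent labels. The argument compares rates of vanishing, as in the theory of Bernoulli factories [18].

**Lemma 7.** *Fix $D$ and a measurable set $W\subseteq\mathcal X$. Almost surely, an emulator's output contains no more labeled examples in $W$ than the number of labels, logged or bought, that it saw in $W$.*

*Proof.* Fix a label $y$ and an integer $a\ge0$. Let $\mathcal E$ be the event that the emulator sees exactly $a$ labels equal to $y$ in $W$ and outputs more than $a$ of them. Obtain $D_\epsilon$ from $D$ by multiplying $\Pr(Y=y\mid x)$ by $\epsilon\in(0,1)$ for $x\in W$. No other label becomes less likely, so $\Pr_{D_\epsilon}(\mathcal E)\ge\epsilon^a\Pr_D(\mathcal E)$.

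Under $D_\epsilon$ the output has the law of a true transcript. Hence $\Pr_{D_\epsilon}(\mathcal E)\le\binom n{a+1}\epsilon^{a+1}$. Letting $\epsilon\to0$ gives $\Pr_D(\mathcal E)=0$. Take a union over $y$ and $a$. ∎

*Proof of Theorem 2(b).* Let $N(W)$ and $P(W)$ count the labeled examples in $W$ in the output and in the log, respectively. Write $L(W)=\int L\mathbf 1_W$ and $\Lambda(W)=\int\Lambda\mathbf 1_W$. Both counts are sums of indicators, whose conditional means add up to $L(W)$ and $\Lambda(W)$. For fixed $W$ and $\theta\in(0,1]$, the bound $e^{\pm\theta}-1\le\pm\theta+\theta^2$ gives
$$\mathbb Ee^{\theta((1-\theta)L(W)-N(W))}\le1,\qquad\mathbb Ee^{\theta(P(W)-(1+\theta)\Lambda(W))}\le1 .$$

Let $W^*=\{L>\Lambda\}$. By Lemma 7, applied to each of its $K$ values, at least $N(W^*)-P(W^*)$ labels are bought. Since $\Lambda(W^*)\le L(W^*)\le\int L$, Fact 5 yields
$$\mathbb E[N(W^*)-P(W^*)]\ge S-2\theta B-\frac{2\ln K}\theta .$$
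Take $\theta=\sqrt{\ln K/B}$, or let $\theta\to0$ if $K=1$. If $\ln K>B$, the claim is trivial because $S\le B$. ∎

*Proof of Theorem 2(a).* The new learner privately draws $(p_1,\dots,p_n)$ from the law of the original learner's requests under $D$, and announces them whatever it observes. Given its seed, the wrapper faces a learner with fixed requests, and must be exact for that learner. By (b) with $K=1$, it buys at least $\int(L-\Lambda)_+$ labels in conditional expectation. Average over the seed. ∎

*Proof of Theorem 2(c).* Take $p_t\equiv1$ and $Q_0\equiv1/2$, so that $L=\Lambda=n$. By Lemma 7 with $W=\mathcal X$, the expected number of labels bought is at least
$$\mathbb E\big(n-\mathrm{Bin}(2n,\tfrac12)\big)_+=\frac n2\binom{2n}n4^{-n}\ge\frac{\sqrt n}4 .\qquad∎$$

**Example 8.** An emulator that controls the seed can beat the shortfall. Fix an integer $w\ge2$. Let $D_X$ be uniform on $[0,1]$, split into $w^4$ equal cells. The learner has $w^2$ phases. In each phase it picks a uniformly random cell and requests that cell for $w^3$ rounds. Let $m=w^2$ and $Q_0\equiv1$. Then $B=w$. Since $L$ is always a multiple of $w^3$, we have $S\ge(1-1/w)B=w-1$.

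In each phase, the emulator first draws the set of rounds whose instance falls in the chosen cell. This set is independent of the cell. If it is nonempty, the emulator fills its first round with an unused logged example and *declares that example's cell to be the chosen one*. Otherwise it picks the cell uniformly. It draws all other instances from their conditional laws and buys any further labels. The transcript has the right law, and the expected number of labels bought is at most $w^2\binom{w^3}2w^{-8}\le1/2$.

## Appendix D: Proofs for Section 5

*Proof of Theorem 3.* **An ideal experiment.** Let $\Pi$ be a Poisson process of points $(x,y,r,u)$, with $r\in\{0,1\}$ and height $u>0$, of intensity $D\otimes\text{counting}\otimes\mathrm{Leb}$. Call the logger learner $0$. Each learner $j=0,\dots,k$ sweeps the same $\Pi$ with its own front $G_j$, starting from zero. In round $t$ the front rises at speed $v_{p_t}$ until it touches a point that this learner has not yet received. The learner is given $(x,r)$, and $y$ if $r=1$.

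Consider one learner by itself. By Fact 6, in every round and given that learner's past, points are touched at rate $v_{p_t}(x,r)\,D(\mathrm dx,\mathrm dy)$. This measure has total mass one and is the law of $(X_t,Y_t,R_t)$ when the learner runs alone. So the touched point has that law, and the duration $\xi_t$ of the round is an independent $\mathrm{Exp}(1)$ variable. The learner never sees the durations. Hence its transcript has the right law, and its durations are i.i.d. and independent of its transcript.

**Algorithm 2 realizes this experiment.** The last statement, applied to the logger, shows that step 1 gives the log, its heights and the ceiling the same joint law as in the ideal experiment. Now run the other ideal learners in order. Applying Fact 6 round by round shows the following. Given everything so far, $\Pi$ consists of the points already touched and a Poisson process on the region strictly above all fronts.

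The current front therefore meets previously touched points at their known heights, and meets new points at rate
$$v_{p_t}(x,r)\,\mathbf 1\{G_j(x,r)>C(x,r)\}\,D(\mathrm dx,\mathrm dy),\qquad C=\max_{i<j}G_i .\tag{9}$$
This is the rate at which Algorithm 2 stores stream examples. So the two experiments have the same law.

The stream is read at rate one until the stopping time $\sum_t\xi_t$, which is $\mathrm{Gamma}(n_j,1)$. By optional stopping, $n_j$ examples are read in expectation. The tail bound stated after the theorem follows from a union of Gamma and Poisson tail bounds.

**Labels bought.** From now on, write $G_j(x)=\sum_t\xi_tp_t(x)$ for the final height of front $j$ in column $(x,1)$. Integrating (9) over time with $r=1$ shows that learner $j$ buys $\mathbb E\int(G_j-\max_{i<j}G_i)_+$ labels in expectation. These terms telescope to
$$\mathbb E\int\Big(\max_{j\ge1}G_j-G_0\Big)_+ .\tag{10}$$

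For $\xi\sim\mathrm{Exp}(1)$, $p\in[0,1]$ and $\theta\le1/2$, we have $\mathbb Ee^{\pm\theta p(\xi-1)}\le e^{\theta^2p}$. Fix $x$ and set
$$W_j=G_j-(1+\theta)L_j\quad(j\ge1),\qquad W_0=(1-\theta)\Lambda-G_0 .$$
Conditioning on the transcript of learner $j$ gives $\mathbb Ee^{\theta W_j}\le1$ for every $j\ge0$. The integrand of (10) is at most
$$\Big((1+\theta)\max_jL_j-(1-\theta)\Lambda\Big)_++\max\{0,W_1,\dots,W_k\}+\max\{0,W_0\}.$$
By Fact 5, the last two terms have total expectation at most $(\ln(k+1)+\ln2)/\theta$. This proves the general bound.

For $k=1$, that bound is at most $S+2\theta B+(\ln4)/\theta$. If $B\ge4$, take $\theta=1/\sqrt B$. If $B<4$, note that every label bought is passed to the learner, so the cost is at most $B\le2\sqrt B$. ∎

*Proof of Corollary 4.* Take an algorithm that uses a log. Define a learner that first announces $Q_0$ for $m$ rounds, treats what it observes as the log, and then runs the algorithm. Its output has the same law as the algorithm's. Its demand is $mQ_0$ plus the sum of the algorithm's query probabilities. So $\mathbb E\int(L-mQ_0)_+$ equals the algorithm's expected number of queries, and $S^\star(mQ_0)\le N^\star(m,Q_0)$.

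For the converse, the assumption on the supply gives
$$\big((1+\theta)L-(1-\theta)\Lambda\big)_+\le(1+\theta)(L-mQ_0)_+ .$$
Apply Theorem 3 with $k=1$ to a learner that nearly attains $S^\star(mQ_0)$. The gap between $\ln4$ and $2$ absorbs the approximation of the infimum. ∎
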